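\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\title{Singular Subspace Perturbation Bounds via a Commutator Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in\R^{m\times d}$ have singular values $\sigma_1\ge\cdots\ge\sigma_d$, and add independent $N(0,T)$ noise to its entries. Lai and Mangoubi bounded the mean squared Frobenius error in a weighted sum of projections onto the right-singular vectors by $O(T)$ times a sum of squared gap ratios, with no dependence on the number of rows $m$. Their proof applies stochastic calculus to the Dyson--Bessel process. We give a short proof by linear algebra, whose only outside estimates are Weyl's inequality and the standard tail bound for the norm of a Gaussian matrix. A commutator identity shows that the error in a symmetric eigenproblem is at most five times its first-order term, and we apply this fact twice. The argument needs gaps of $5.5\sqrt{mT}$, with no logarithmic factor, and only between singular values that carry different weights.
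\end{abstract}

\section{Introduction}

Consider a matrix $A\in\R^{m\times d}$, $d\le m$, with singular values $\sigma_1\ge\cdots\ge\sigma_d$ and right-singular vectors $V=[v_1,\dots,v_d]$. Many summaries of $A$ have the form $V\Gamma^2V^\top$ for a matrix of weights $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$. The weights $(1,\dots,1,0,\dots,0)$ give the projection onto a leading singular subspace, and $(\sigma_1,\dots,\sigma_k,0,\dots,0)$ give the best rank-$k$ approximation of $A^\top A$.

In statistics and in differential privacy, such a summary is often computed from a noisy copy $\hat A=A+\sqrt T\,G$, where $G$ has iid $N(0,1)$ entries. If $\hat V$ denotes the right-singular vectors of $\hat A$, the question is how far $\hat V\Gamma^2\hat V^\top$ lies from $V\Gamma^2V^\top$. Lai and Mangoubi \cite[Theorem 2.2]{LM} showed that, for well-separated singular values,
\begin{equation}\label{eq:LM}
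\E\big[\|\hat V\Gamma^2\hat V^\top-V\Gamma^2V^\top\|_F^2\big]\le O(S)\,T,
\qquad
S:=\sum_{1\le i<j\le d}\frac{(\gamma_i^2-\gamma_j^2)^2}{(\sigma_i-\sigma_j)^2}.
\end{equation}
Terms with a zero numerator are always counted as zero. The noise has spectral norm of order $\sqrt{mT}$, yet $m$ is absent from \eqref{eq:LM}. This paper gives an elementary proof of this bound.

\subsection{Related work}

The theorems of Davis and Kahan \cite{DK} and of Wedin \cite{Wedin} apply to arbitrary perturbations, and rest on solving a Sylvester equation across a spectral gap. For the top-$k$ subspace under Gaussian noise they give a Frobenius error of order $\sqrt{kmT}/(\sigma_k-\sigma_{k+1})$. Sharper results for random noise include \cite{OVW,KX,CZ}. In particular, Cai and Zhang \cite{CZ} treat the left and right subspaces separately. For $A$ of rank $k$ and $\sigma_k\ge\sqrt{mT}$, their bound for the right subspace is already free of $m$.

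Several works control a spectral perturbation by its first-order term. Jirak and Wahl \cite{JW} do this for a single spectral projection, in the Frobenius norm, by a contraction argument under blockwise bounds on the noise and a relative gap condition. Tran, Vishnoi and Vu \cite{TVV} absorb the higher-order part of a contour integral into its first-order part, and obtain spectral-norm bounds for low-rank approximation.

Bounds of the form \eqref{eq:LM}, with general weights, were obtained for symmetric matrices by Mangoubi and Vishnoi \cite{MV} using Dyson Brownian motion. The proof in \cite{LM}, which is the only earlier proof of \eqref{eq:LM} that we know, carries this method over to rectangular matrices. It starts from the stochastic differential equations for the singular vectors of a matrix Brownian motion \cite{NRW,Bru} and computes the It\^o differential of the weighted sum of projections. It then controls the gaps along the whole path, and estimates the martingale and drift parts separately.

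\subsection{Our contributions}

We prove \eqref{eq:LM} without stochastic processes, contour integrals or series expansions. The main tool is a deterministic inequality for symmetric matrices (Lemma~\ref{lem:first}), which follows from adding two matrix identities. One application handles the noise in the column space of $A$, and a second handles the rest. The complete argument is in Appendix~\ref{app:main}. It also weakens the gap assumption of \cite{LM}. For example, recovering the top-$k$ subspace requires only the $k$-th gap (Corollary~\ref{cor:subspace}).

The ingredients have a long history. The Sylvester equation is used as in \cite{DK}, the first-order term is classical \cite{Kato}, and the absorption of the remainder is in the spirit of \cite{JW,TVV}. The symmetric dilation is standard (see e.g.\ \cite{OVW,KX}), and \cite{CZ} also exploits the fact that the Gram matrix of the noise has scalar mean. Our contribution is to apply the Sylvester equation to the commutator of the weights with the perturbed eigenvectors, which treats all weights at once, and to reduce the rectangular problem to two symmetric ones.

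\section{Main results}\label{sec:results}

We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues and singular values are listed in nonincreasing order, and the associated vectors are orthonormal and listed in the same order.

\begin{assumption}[\bf Singular value gaps]\label{ass}
Whenever $\gamma_i\ne\gamma_j$, we have $|\sigma_i-\sigma_j|\ge 5.5\sqrt{mT}$.
\end{assumption}

\begin{theorem}[\bf Main result]\label{thm:main}
Let $d\le m$ and $T>0$. Let $A\in\R^{m\times d}$ have singular values $\sigma_1\ge\cdots\ge\sigma_d\ge0$, and let $G\in\R^{m\times d}$ have iid $N(0,1)$ entries. Let the columns of $V,\hat V\in\R^{d\times d}$ be right-singular vectors of $A$ and $\hat A=A+\sqrt T\,G$, respectively. If $\gamma_1,\dots,\gamma_d\ge0$ satisfy Assumption~\ref{ass} and $\Gamma=\diag(\gamma_1,\dots,\gamma_d)$, then
\begin{equation}\label{eq:main}
\E\big[\|\hat V\Gamma^2\hat V^\top-V\Gamma^2V^\top\|_F^2\big]\le C\,T\sum_{1\le i<j\le d}\frac{(\gamma_i^2-\gamma_j^2)^2}{(\sigma_i-\sigma_j)^2}
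\end{equation}
for an absolute constant $C$. One may take $C=2220$.
\end{theorem}

\noindent Section~\ref{sec:overview} outlines the argument, and Appendix~\ref{app:main} contains the proof.

\subsection{Application to the theorem of Lai and Mangoubi}

In \cite{LM} the weights satisfy $\gamma_1\ge\cdots\ge\gamma_d\ge0$ with $\gamma_i=0$ for $i>k$, and the hypothesis is
\begin{equation}\label{eq:LMgap}
\sigma_i-\sigma_{i+1}\ge 8\sqrt{mT}\,\log(1/\delta)\quad(1\le i\le k),
\qquad
\delta:=\frac{\gamma_1^2-\gamma_d^2}{8d\,\gamma_1^2(\sigma_1-\sigma_d)^2},
\end{equation}
where we set $\sigma_{d+1}=0$. The number $\delta$ serves there as a small failure probability. Their theorem is therefore case (a) of the next corollary. Case (b) shows that larger values of $\delta$ do no harm unless $T$ is small.

\begin{corollary}[\bf Theorem 2.2 of \cite{LM}]\label{cor:LM}
Let the weights be as above and assume \eqref{eq:LMgap}. If either {\rm(a)} $\delta\le1/2$, or {\rm(b)} $T\ge1/d$, then
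\[
\E\big[\|\hat V\Gamma^\top\Gamma\hat V^\top-V\Gamma^\top\Gamma V^\top\|_F^2\big]\le C\,T\sum_{i=1}^k\sum_{j=i+1}^d\frac{(\gamma_i^2-\gamma_j^2)^2}{(\sigma_i-\sigma_j)^2}.
\]
\end{corollary}

\begin{remark}[\bf The range of $\delta$]\label{rem:delta}
Condition (a) is automatic when $\sigma_1-\sigma_d\ge1/(2\sqrt d)$. No upper bound on $\delta$ is written in the statement in \cite{LM}, but one has to be understood: if $\delta$ may tend to $1$ and $T$ to $0$, the inequality is false for every absolute constant.
\end{remark}

\noindent Appendix~\ref{app:LM} proves the corollary and gives the counterexample behind the remark.

\subsection{Application to singular subspace recovery}

Let $V_k$ and $\hat V_k$ consist of the first $k<d$ columns of $V$ and $\hat V$. Weights in $\{0,1\}$ give the bounds of \cite[Corollary 2.3]{LM}, the first of them now with no condition on the gaps among $\sigma_1,\dots,\sigma_k$.

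\begin{corollary}[\bf Subspace recovery]\label{cor:subspace}
If $\sigma_k-\sigma_{k+1}\ge5.5\sqrt{mT}$, then
\[
\E\big[\|\hat V_k\hat V_k^\top-V_kV_k^\top\|_F\big]\le O\bigg(\frac{\sqrt{kdT}}{\sigma_k-\sigma_{k+1}}\bigg).
\]
If also $\sigma_i-\sigma_{i+1}\ge c(\sigma_k-\sigma_{k+1})$ for some $c>0$ and all $i\le k$, the factor $\sqrt k$ can be replaced by $1/c$.
\end{corollary}

\noindent See Appendix~\ref{app:subspace} for the proof.

\section{Preliminaries}

\subsection{Symmetric dilation}\label{sec:dilation}

For a square matrix $B\in\R^{d\times d}$ with singular value decomposition $B=\sum_i s_ia_ib_i^\top$, put
\[
\mathcal D(B):=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.
\]
Direct multiplication shows that the $2d$ orthonormal vectors $x_{i,\pm}=(a_i,\pm b_i)/\sqrt2$ are eigenvectors of $\mathcal D(B)$ with eigenvalues $\pm s_i$. In particular $\|\mathcal D(B)\|_2=\|B\|_2$. Moreover,
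\begin{equation}\label{eq:dilation}
x_{i,+}x_{i,+}^\top+x_{i,-}x_{i,-}^\top=\begin{pmatrix}a_ia_i^\top&0\\0&b_ib_i^\top\end{pmatrix}.
\end{equation}

\subsection{Other preliminaries}

We use the following two textbook estimates without proof.

\begin{lemma}[\bf Weyl's inequality; see \cite{Bhatia}]\label{lem:weyl}
Adding a symmetric matrix $W$ to a symmetric matrix changes each ordered eigenvalue by at most $\|W\|_2$. Adding a matrix $E$ to a rectangular matrix changes each ordered singular value by at most $\|E\|_2$.
\end{lemma}

\begin{lemma}[\bf Norm of a Gaussian matrix {\cite[Theorem II.13]{DS}}]\label{lem:norm}
If $G\in\R^{m\times d}$ has iid $N(0,1)$ entries, then $\mathbb P(\|G\|_2>\sqrt m+\sqrt d+t)\le e^{-t^2/2}$ for all $t>0$.
\end{lemma}

\section{Overview of proof of Theorem \ref{thm:main}}\label{sec:overview}

After scaling and rotating, we have $T=1$, $V=I$ and $A=\binom{\Sigma}{0}$ with $\Sigma$ diagonal. Put $M=\Gamma^2$.

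\subsection{Comparing the error with its first-order term}

Suppose first that a diagonal matrix $H$ receives a symmetric perturbation $W$, and write $H+W=Q\hat\Lambda Q^\top$. The error $QMQ^\top-M$ has the same Frobenius norm as the commutator $X=MQ-QM$. If $L$ is the first-order term of the error, then
\[
(X+LQ)\hat\Lambda-H(X+LQ)=WX+LWQ.
\]
The entries of $X$ vanish wherever the two weights agree, and at all other entries we can divide by a gap. When $W$ is small relative to the gap, the term $WX$ is absorbed and we obtain $\|X\|_F\le5\|L\|_F$ (Lemma~\ref{lem:first}).

\subsection{Adding the noise in two stages}

Dilating the whole of $A$ would create $m-d$ extra zero eigenvalues and bring $m$ back into the bound. We therefore split $G$ into its first $d$ rows $G_1$ and its remaining rows $G_2$. The step from $\Sigma$ to $B=\Sigma+G_1$ is a square problem, which we dilate. The step from $B^\top B$ to $\hat A^\top\hat A=B^\top B+G_2^\top G_2$ is already symmetric. There the off-diagonal noise has standard deviation $\sqrt{m-d}$, but squaring the singular values has enlarged the gaps by a factor of order at least $\sqrt m$. So each stage contributes $O(S)$.

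\subsection{Bounding the contribution of large noise}

Both stages work when $\|G\|_2\le2.2\sqrt m$. For every $G$, the squared error is at most $8S\|G\|_2^2$ (Lemma~\ref{lem:crude}). This bound is already proportional to $S$, and the event $\|G\|_2>2.2\sqrt m$ contributes only $O(1)$ to $\E\|G\|_2^2$. This is why no logarithm is needed in the gaps.

\section{Conclusion}

The bound of Lai and Mangoubi follows from a deterministic comparison between an eigenvector perturbation and its first-order term, together with two second-moment computations and a tail estimate. We have not tried to optimize the constants. Apart from the tail estimate, Gaussianity is used to make the two blocks of noise independent and rotation invariant. It would be interesting to find an equally short argument for rectangular noise with general independent entries.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

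If $Q$ is orthogonal and $M=\diag(\mu_1,\dots,\mu_n)$, then multiplying on the right by $Q$ gives
\begin{equation}\label{eq:comm}
\|QMQ^\top-M\|_F^2=\|MQ-QM\|_F^2=\sum_{i,j}(\mu_i-\mu_j)^2Q_{ij}^2.
\end{equation}

\subsection{Proof of Lemma \ref{lem:first}}

\begin{lemma}[\bf The first-order term controls the error]\label{lem:first}
Let $H,W\in\R^{n\times n}$ be symmetric. Let $(\lambda_i,x_i)$ and $(\hat\lambda_i,\hat x_i)$ be the ordered eigenpairs of $H$ and $H+W$. Given real weights $\mu_1,\dots,\mu_n$, put $\Omega=\{(i,j):\mu_i\ne\mu_j\}$. Suppose that $|\lambda_i-\lambda_j|\ge\eta>0$ on $\Omega$ and that $\|W\|_2\le\frac25\eta$. Then
\[
\Big\|\sum_i\mu_i\big(\hat x_i\hat x_i^\top-x_ix_i^\top\big)\Big\|_F^2\le25\sum_{(i,j)\in\Omega}\Big(\frac{\mu_i-\mu_j}{\lambda_i-\lambda_j}\Big)^2(x_i^\top Wx_j)^2.
\]
\end{lemma}

\begin{proof}
Work in the basis $x_1,\dots,x_n$, so that $H$ is diagonal. Put $M=\diag(\mu_i)$, $\hat\Lambda=\diag(\hat\lambda_i)$ and $Q=[\hat x_1,\dots,\hat x_n]$, so that $Q\hat\Lambda-HQ=WQ$. Define
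\[
X:=MQ-QM,\qquad
L_{ij}:=\begin{cases}\dfrac{\mu_i-\mu_j}{\lambda_i-\lambda_j}\,W_{ij}&\text{if }(i,j)\in\Omega,\\[1ex]0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:comm}, the claim is that $\|X\|_F\le5\|L\|_F$. Since $M$ commutes with $H$ and $\hat\Lambda$,
\begin{align*}
X\hat\Lambda-HX&=MWQ-WQM=WX+(MW-WM)Q,\\
LQ\hat\Lambda-HLQ&=L(H+W)Q-HLQ=LWQ-(HL-LH)Q.
\end{align*}
The definition of $L$ gives $HL-LH=MW-WM$. Adding the two lines, we find that $Y:=X+LQ$ satisfies
\[
Y\hat\Lambda-HY=WX+LWQ.
\]
The $(i,j)$ entry of the left side is $(\hat\lambda_j-\lambda_i)Y_{ij}$, and $|\hat\lambda_j-\lambda_i|\ge\frac35\eta$ on $\Omega$ by Weyl's inequality. Let a subscript $\Omega$ mean that the entries outside $\Omega$ are set to zero. Then
\[
\tfrac35\eta\,\|Y_\Omega\|_F\le\|WX+LWQ\|_F\le\tfrac25\eta\,\big(\|X\|_F+\|L\|_F\big).
\]
Finally, $X_{ij}=(\mu_i-\mu_j)Q_{ij}$ vanishes outside $\Omega$, so $X=Y_\Omega-(LQ)_\Omega$. Hence
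\[
\|X\|_F\le\tfrac23\big(\|X\|_F+\|L\|_F\big)+\|L\|_F,
\]
which rearranges to $\|X\|_F\le5\|L\|_F$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crude}}

\begin{lemma}[\bf A bound for noise of any size]\label{lem:crude}
Let $A,E\in\R^{m\times d}$. Let $(\sigma_i,v_i)$ and $(\hat\sigma_i,\hat v_i)$ be the ordered singular values and right-singular vectors of $A$ and $\hat A=A+E$. Then $|\sigma_i-\sigma_j|\,|v_i^\top\hat v_j|\le2\|E\|_2$ for all $i,j$.
\end{lemma}

\begin{proof}
Since $\hat A^\top\hat A-A^\top A=E^\top\hat A+A^\top E$,
\[
|\hat\sigma_j^2-\sigma_i^2|\,|v_i^\top\hat v_j|=\big|\langle Ev_i,\hat A\hat v_j\rangle+\langle Av_i,E\hat v_j\rangle\big|\le(\hat\sigma_j+\sigma_i)\|E\|_2.
\]
Thus $|\hat\sigma_j-\sigma_i|\,|v_i^\top\hat v_j|\le\|E\|_2$, which is also true if $\hat\sigma_j=\sigma_i=0$. Now use $|\hat\sigma_j-\sigma_j|\le\|E\|_2$ and $|v_i^\top\hat v_j|\le1$.
\end{proof}

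\subsection{Completing the proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Dividing $A$ and $\hat A$ by $\sqrt T$ reduces the theorem to $T=1$. The law of $G$ is invariant under orthogonal transformations on either side, so we may also assume that $V=I$ and
\[
A=\begin{pmatrix}\Sigma\\0\end{pmatrix},\qquad
G=\begin{pmatrix}G_1\\G_2\end{pmatrix},\qquad
\Sigma=\diag(\sigma_1,\dots,\sigma_d),
\]
where $G_1\in\R^{d\times d}$ and $G_2\in\R^{(m-d)\times d}$ are independent. (If $m=d$, read $G_2=0$.) Let $B:=\Sigma+G_1=\sum_is_ia_ib_i^\top$ be a singular value decomposition, chosen as a function of $G_1$ alone. Put $\mu_i=\gamma_i^2$ and
\[
M:=\Gamma^2,\qquad \tilde M:=\sum_i\mu_ib_ib_i^\top,\qquad \hat M:=\hat VM\hat V^\top.
\]
Let $r_{ij}=(\mu_i-\mu_j)/(\sigma_i-\sigma_j)$ if $\mu_i\ne\mu_j$ and $r_{ij}=0$ otherwise, so that $\sum_{i,j}r_{ij}^2=2S$. Finally, set
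\[
g:=5.5\sqrt m,\qquad \varepsilon:=\tfrac25g=2.2\sqrt m,\qquad \mathcal E:=\{\|G\|_2\le\varepsilon\}.
\]
On $\mathcal E$, both $G_1$ and $G_2$ have spectral norm at most $\varepsilon$.

\medskip\noindent\emph{Step 1: the first $d$ rows.}
Take $H=\mathcal D(\Sigma)$ and $W=\mathcal D(G_1)$, and give the weight $\mu_i$ to both eigenvalues $\pm\sigma_i$. For all choices of signs, $|\pm\sigma_i\pm\sigma_j|\ge|\sigma_i-\sigma_j|$. So on $\mathcal E$, Lemma~\ref{lem:first} applies with $\eta=g$. In the eigenbasis $(e_i,\pm e_i)/\sqrt2$ of $H$, the four entries of $W$ belonging to a pair $(i,j)$ are $(\pm G_{ij}\pm G_{ji})/2$, and their squares sum to $G_{ij}^2+G_{ji}^2$. By \eqref{eq:dilation}, $\tilde M-M$ is the lower right block of the matrix that the lemma bounds. Hence, on $\mathcal E$,
\begin{equation}\label{eq:step1}
\|\tilde M-M\|_F^2\le25\sum_{i,j}r_{ij}^2\,(G_{ij}^2+G_{ji}^2).
\end{equation}
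The right side has (unconditional) expectation $100S$.

\medskip\noindent\emph{Step 2: the remaining rows.}
Take $H=B^\top B$ and $W=G_2^\top G_2-\frac12\varepsilon^2I$. The eigenpairs of $H$ are $(s_i^2,b_i)$, and $H+W=\hat A^\top\hat A-\frac12\varepsilon^2I$ has ordered eigenvectors $\hat v_1,\dots,\hat v_d$. Suppose that $\mathcal E$ holds. If $i<j$ and $\mu_i\ne\mu_j$, then $\sigma_i\ge\sigma_i-\sigma_j\ge g$, so Weyl's inequality gives
\[
s_i^2-s_j^2\ge(\sigma_i-\varepsilon)^2-(\sigma_j+\varepsilon)^2=(\sigma_i+\sigma_j)(\sigma_i-\sigma_j-2\varepsilon)\ge\frac g5(\sigma_i-\sigma_j)\ge\frac{g^2}5.
\]
The eigenvalues of $G_2^\top G_2$ lie in $[0,\varepsilon^2]$, so $\|W\|_2\le\frac12\varepsilon^2=\frac25\cdot\frac{g^2}5$. Lemma~\ref{lem:first} therefore applies with $\eta=g^2/5$ and gives, on $\mathcal E$,
\begin{equation}\label{eq:step2}
\|\hat M-\tilde M\|_F^2\le\frac{625}{g^2}\sum_{i\ne j}r_{ij}^2\,\langle G_2b_i,G_2b_j\rangle^2.
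\end{equation}
Conditionally on $G_1$, the vectors $G_2b_1,\dots,G_2b_d$ are independent standard Gaussians in $\R^{m-d}$, so $\E\langle G_2b_i,G_2b_j\rangle^2=m-d$ for $i\ne j$. The right side of \eqref{eq:step2} thus has expectation $1250(m-d)S/g^2\le42S$.

\medskip\noindent\emph{Step 3: large noise.}
Let $Z:=\max(\|G\|_2-2\sqrt m,0)$. Outside $\mathcal E$ we have $2\sqrt m<\frac{10}{11}\|G\|_2$, and so $\|G\|_2\le11Z$. By \eqref{eq:comm} and Lemma~\ref{lem:crude}, outside $\mathcal E$,
\begin{equation}\label{eq:step3}
\|\hat M-M\|_F^2=\sum_{i,j}r_{ij}^2(\sigma_i-\sigma_j)^2\hat V_{ij}^2\le8S\|G\|_2^2\le968\,SZ^2.
\end{equation}
Lemma~\ref{lem:norm} and $d\le m$ give $\E Z^2\le\int_0^\infty2te^{-t^2/2}\,dt=2$, so the right side has expectation at most $1936S$.

\medskip
On $\mathcal E$ we use $\|\hat M-M\|_F^2\le2\|\tilde M-M\|_F^2+2\|\hat M-\tilde M\|_F^2$. Since the right sides of \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} are nonnegative everywhere,
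\[
\E\big[\|\hat M-M\|_F^2\big]\le(2\cdot100+2\cdot42+1936)\,S=2220\,S.\qedhere
\]
\end{proof}

\section{Proofs of Corollary \ref{cor:LM} and Remark \ref{rem:delta}}\label{app:LM}

\begin{proof}[Proof of Corollary \ref{cor:LM}]
If $i<j$ and $\gamma_i\ne\gamma_j$, then $i\le k$. Hence the double sum in the corollary equals $S$. When $\delta\le1/2$, every such pair satisfies
\[
\sigma_i-\sigma_j\ge\sigma_i-\sigma_{i+1}\ge(8\log2)\sqrt{mT}>5.5\sqrt{mT},
\]
and Theorem~\ref{thm:main} applies. When $\delta>1/2$, the definition of $\delta$ forces $(\sigma_1-\sigma_d)^2<1/(4d)$. By \eqref{eq:comm} with $Q=V^\top\hat V$, the squared error is then always at most
\[
\sum_{i,j}(\gamma_i^2-\gamma_j^2)^2\le2(\sigma_1-\sigma_d)^2S\le\frac S{2d},
\]
which is at most $TS$ in case (b).
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:delta}]
Fix $T>0$ and take $d=2$, $k=1$, $\gamma=(1,0)$ and $(\sigma_1,\sigma_2)=(\frac14e^{1/m},0)$. Then $S\le16$ and $\delta=e^{-2/m}<1$. Condition \eqref{eq:LMgap} reads $\sigma_1\ge16\sqrt{T/m}$, which holds for large $m$.

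As $m\to\infty$, the matrix $\hat A^\top\hat A-TG^\top G$ stays bounded in probability. By the central limit theorem, $(\hat A^\top\hat A-mTI)/(T\sqrt m)$ therefore converges in law to a $2\times2$ matrix from the Gaussian orthogonal ensemble. This limit has distinct eigenvalues almost surely, and its top eigenvector has a uniformly distributed direction. Consequently
\[
\E\big[\|\hat v_1\hat v_1^\top-v_1v_1^\top\|_F^2\big]=2-2\,\E\big[(v_1^\top\hat v_1)^2\big]\longrightarrow1.
\]
A bound $C'TS$ would imply $1\le16C'T$, which fails for small $T$.
\end{proof}

\section{Proof of Corollary \ref{cor:subspace}}\label{app:subspace}

\begin{proof}
Take $\gamma_i=1$ for $i\le k$ and $\gamma_i=0$ for $i>k$, and write $\Delta=\sigma_k-\sigma_{k+1}$. Assumption~\ref{ass} holds, and $S=\sum_{i\le k<j}(\sigma_i-\sigma_j)^{-2}\le kd/\Delta^2$. Under the additional hypothesis, $\sigma_i-\sigma_j\ge c(k+1-i)\Delta$ for $i\le k<j$, so $S\le d(c\Delta)^{-2}\sum_{\ell\ge1}\ell^{-2}$. Both claims now follow from Theorem~\ref{thm:main} and Jensen's inequality.
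\end{proof}

\begin{thebibliography}{99}

\bibitem{Bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem{Bru} M.-F.~Bru. Diffusions of perturbed principal component analysis. \emph{J. Multivariate Anal.}, 29:127--136, 1989.

\bibitem{CZ} T.~T.~Cai and A.~Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 46:60--89, 2018. arXiv:1605.00353.

\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, pages 317--366. North-Holland, 2001.

\bibitem{DK} C.~Davis and W.~M.~Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.}, 7:1--46, 1970.

\bibitem{JW} M.~Jirak and M.~Wahl. Perturbation bounds for eigenspaces under a relative gap condition. \emph{Proc. Amer. Math. Soc.}, 148:479--494, 2020. arXiv:1803.03868.

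\bibitem{Kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.

\bibitem{KX} V.~Koltchinskii and D.~Xia. Perturbation of linear forms of singular vectors under Gaussian noise. arXiv:1506.02764, 2015.

\bibitem{LM} P.~Lai and O.~Mangoubi. Singular subspace perturbation bounds via rectangular random matrix diffusions. arXiv:2406.02502, 2024; conference version in \emph{ICLR}, 2025. Statements and numbering quoted here are those of the June 2024 arXiv version.

\bibitem{MV} O.~Mangoubi and N.~K.~Vishnoi. Re-analyze Gauss: bounds for private matrix approximation via Dyson Brownian motion. In \emph{NeurIPS}, 2022. arXiv:2211.06418.

\bibitem{NRW} J.~R.~Norris, L.~C.~G.~Rogers and D.~Williams. Brownian motions of ellipsoids. \emph{Trans. Amer. Math. Soc.}, 294:757--765, 1986.

\bibitem{OVW} S.~O'Rourke, V.~Vu and K.~Wang. Random perturbation of low rank matrices: improving classical bounds. \emph{Linear Algebra Appl.}, 540:26--59, 2018.

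\bibitem{TVV} P.~Tran, N.~K.~Vishnoi and V.~H.~Vu. Spectral perturbation bounds for low-rank approximation with applications to privacy. arXiv:2510.25670, 2025.

\bibitem{Wedin} P.-\AA.~Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12:99--111, 1972.

\end{thebibliography}

\end{document}
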